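\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ec}{\epsilon_{\mathrm{critic}}}
\newcommand{\pe}{\pi_{\mathrm{e}}}

\title{Critic Realizability Suffices for Global Optimality in\\ Decentralized Multi-Agent Reinforcement Learning:\\ Matching Bounds for Deep Neural Actor-Critic}
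\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing global guarantees for decentralized actor-critic methods with deep critics rest on gradient domination. For product policies, this leaves a constant error floor even in simple coordination problems. We determine what is achievable when the only structural assumption concerns the critic: every policy has a Q-function of norm at most $B$ in the tangent-kernel space of a depth-$D$ ReLU network. Let $\Lambda=D^2B^4/((1-\gamma)\epsilon)^4$, where $\gamma$ is the discount factor. For $N$ agents with a fixed number of one-hot encoded actions each, we give a decentralized on-policy actor-critic method that returns a product policy within $\epsilon$ of the best centralized policy after $N^{O(\Lambda)}$ samples. Its communication and computation are also polynomial in $N$. It needs no coverage condition, Bellman closure, exploration bonus or maximization oracle. We also prove that every algorithm needs $N^{\Omega(\Lambda)}$ samples when $\epsilon$ is small and $N$ is large. The optimal exponent is thus determined up to an absolute constant, jointly in the depth, norm, horizon and accuracy. The main tool is a performance difference lemma that ignores rarely visited states.
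\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivations:}
In decentralized multi-agent reinforcement learning (MARL), $N$ agents control one system, receive private rewards, and talk only to their neighbors \cite{zhang18}. With $q$ actions each, they have $q^N$ joint actions. A deep critic is meant to make this space manageable by generalizing across it.

Zhang et al.~\cite{source} gave the first finite-time global bound for a decentralized actor-critic method with deep networks, and Wang et al.~\cite{wang26} treated localized critics. These results leave two gaps.

\begin{itemize}
\item[(1)] \emph{Global optimality comes from a condition on the policy landscape.} Both analyses bound the optimality gap by the policy gradient plus a bias term. The score of a product policy is additive over agents, so this bias is small only if advantages are nearly additive. It is of constant size as soon as the agents must coordinate (Remark~\ref{rem:examples}).
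\item[(2)] \emph{Further errors persist with unlimited data.} The bound of \cite{source} contains a term proportional to the radius of the critic class. It arises from averaging networks trained on different rewards.
\end{itemize}

The question behind that work therefore remains unanswered.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{(Q)}: If a deep critic can represent the Q-functions, is that enough for decentralized agents to reach the global optimum at a cost polynomial in $N$? If so, what is the degree of the polynomial?}}
\end{center}

\textbf{2) Technical Challenges:}
There are three obstacles.
\begin{itemize}
\item[(1)] An optimal policy may visit states that the agents almost never see. Exploration bonuses are the usual remedy, but their value functions need not lie in the critic class.
\item[(2)] The critic class cannot simply be truncated to a linear model. Keeping interactions among at most $k$ agents gives dimension about $N^k$ and an error of order $k^{-1/4}$. Linear methods amplify this error by the square root of the dimension \cite{du20,lattimore20}.
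\item[(3)] Even an exact critic must be maximized over $q^N$ joint actions, and it can have poor local maxima.
\end{itemize}

\textbf{3) Our Contributions:}
We answer (Q) in the near-initialization regime used in \cite{source}. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{D^2B^4}{(1-\gamma)^4\epsilon^4}.
\end{equation}
\begin{itemize}
\item We give a decentralized actor-critic method, with finite-width critics trained by TD(0), that finds an $\epsilon$-optimal stationary product policy. For one-hot actions it uses $(qN)^{O(\Lambda)}$ samples, whatever the number or dimension of the states, and runs in time polynomial in $N$. For an arbitrary $d$-dimensional input encoding it uses $(d+1)^{O(\Lambda)}$ samples (Theorem~\ref{thm:upper}).
\item We prove a matching $N^{\Omega(\Lambda)}$ lower bound, which also applies to centralized learners with a simulator. The approximation error that our method tolerates has the optimal exponent as well (Theorem~\ref{thm:lower}).
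\item We derive a replacement for gradient domination from realizability (Lemma~\ref{lem:rare}). It shows that an exploring policy that is nearly greedy on all but a polynomially small fraction of \emph{its own} states is globally near-optimal.
\end{itemize}

\section{Related Work}

\textbf{1) MARL Algorithms:}
Decentralized actor-critic methods with linear critics were analyzed in \cite{zhang18,hairi22,chen22}. The closest works on deep critics are \cite{source,wang26}. They obtain rates polynomial in $1/\epsilon$ above the floors just described. Obstacles to global optimality for product-policy actors are studied in \cite{pitfalls}. Zhao et al.~\cite{zhao23} obtain global optimality under concentrability by letting each agent condition on the actions of its predecessors. Tkachuk et al.~\cite{tkachuk23} use all-policy realizability, together with a local simulator and either a greedy oracle or additive features.

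\textbf{2) Single-Agent RL with Function Approximation:}
Under all-policy realizability in finite dimension, Weisz et al.~\cite{weisz23} give a sample-efficient but computationally inefficient online algorithm. Ke et al.~\cite{ke26} give an efficient one for deterministic dynamics. Optimistic kernel and neural methods such as \cite{yang20} assume Bellman closure and maximize over all actions. Long and Han \cite{long22} study the difficulty of kernel RL in high dimension, and Dann et al.~\cite{dann22} give conditions under which myopic exploration succeeds. We know of no earlier bound polynomial in $N$ under Assumption~\ref{ass:real} alone. Appendix~\ref{app:table} compares the assumptions.

\textbf{3) Techniques We Build On:}
Our actor is a thresholded form of conservative policy iteration \cite{kakade02}. The critic analysis follows \cite{cai19,cao19}. We extrapolate over actions by low-degree Fourier approximation \cite{odonnell} or regularized optimal design \cite{camilleri21}. The greedy step adapts the low-rank approach to dense constraint satisfaction \cite{frieze99,vega05}. The proof of Lemma~\ref{lem:rare} averages over a threshold, as in region growing for graph cuts \cite{leighton99}. The lower bound hides a peak and changes measure, as is usual for kernel bandits (see, e.g., \cite{ma26}).

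\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

\textbf{1) System Model:}
The state space $\cS$ is finite and the joint action space is $\cA=[q]^N$, with $q\ge2$. The transition kernel is $P$, the initial state is $s_0$, and $\gamma\in[1/2,1)$. Agent $i$ has reward $r^i(s,a)\in[0,1]$, and $\bar r=\frac1N\sum_i r^i$.

As in \cite{source}, data come from one trajectory of the restart kernel. After each action, the system follows $P$ with probability $\gamma$ and otherwise restarts at $s_0$. Each agent sees the state, whether a restart occurred, and its own reward. The agents share a random seed. They communicate through a doubly stochastic matrix $A$ supported on their graph, with $\rho=\|A-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.

\textbf{2) Problem Statement:}
We normalize values to $[0,1]$. For a stationary policy $\pi$, let $Q^\pi(s,a)$ be the expectation of $(1-\gamma)\sum_{t\ge0}\gamma^t\bar r(s_t,a_t)$ under $P$ and $\pi$, starting from $(s,a)$. For any function $g$, write $g(s,\mu)=\E_{a\sim\mu(\cdot|s)}g(s,a)$. Set
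\[
V^\pi(s)=Q^\pi(s,\pi),\qquad \Adv^\pi=Q^\pi-V^\pi,\qquad J(\pi)=V^\pi(s_0).
\]
Let $J^*$ be the optimal value over all centralized policies. The goal is a product policy $\mu(a|s)=\prod_i\mu^i(a^i|s)$ with $\E[J^*-J(\mu)]\le\epsilon$.

\textbf{3) The Actor-Critic Approach:}
Let $\nu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Prob_\pi(s_t=s)$ be the discounted occupancy from $s_0$. A critic estimates $Q^\pi$, and an actor uses the estimate through the performance difference identity \cite{kakade02}:
\begin{equation}\label{eq:pdl}
(1-\gamma)\big(J(\mu)-J(\pi)\big)=\E_{s\sim\nu^\mu}\Adv^\pi(s,\mu).
\end{equation}

\subsection{Preliminaries}

\textbf{1) Input Encoding:}
A pair $(s,a)$ is presented to the critic as a unit vector $\xi(s,a)\in\mathbb R^d$. We write $x$ for either. The encoding is \emph{one-hot} if, for some unit vectors $z(s)$,
\[
\xi(s,a)=\Big(\frac{z(s)}{\sqrt2},\frac{e_{a^1}}{\sqrt{2N}},\dots,\frac{e_{a^N}}{\sqrt{2N}}\Big).
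\]
Throughout, $n=qN$ for a one-hot encoding and $n=4(d+1)$ for any other encoding.

\textbf{2) Deep Neural Networks:}
The network has $D\ge1$ hidden layers of width $m$:
\[
x^{(0)}=x,\qquad x^{(h)}=\sqrt{2/m}\,\mathsf{ReLU}(W^{(h)}x^{(h-1)}),\qquad \mathsf{net}(x;W)=W^{(D+1)}x^{(D)}.
\]
The initial weights $W_0$ have independent $\mathcal N(0,1)$ entries, and all layers are trained. Define
\[
F(x;W)=\frac{\mathsf{net}(x;W)-\mathsf{net}(x;W_0)}{\sqrt{D+1}},
\]
and let $\bar F$ be $F$ clipped to $[0,1]$. The tangent kernel of $F$ is $\kappa(\langle x,x'\rangle)$ \cite{jacot18,arora19}, where
\begin{equation}\label{eq:ntk}
\kappa(t)=\frac1{D+1}\sum_{h=0}^D\kappa_1^{\circ h}(t)\prod_{l=h}^{D-1}\kappa_0\big(\kappa_1^{\circ l}(t)\big).
\end{equation}
Here $\kappa_0(t)=1-\arccos(t)/\pi$, $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$, and $\circ h$ denotes $h$-fold composition. Let $\cH$ be the reproducing kernel Hilbert space of this kernel on $\cS\times\cA$.

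\begin{fact}[Wide networks \cite{arora19,cao19}]\label{fact:wide}
Fix unit inputs $x_0,\dots,x_{M-1}$, a radius $R\ge1$ and $\zeta\in(0,1)$. There is $m_0=\poly(M,R,D,d,1/\zeta)$ such that for $m\ge m_0$ the following hold with probability at least $1-\zeta$.
\begin{itemize}
\item[(i)] The Gram matrix of the vectors $\nabla_WF(x_j;W_0)$ is within $\zeta^2$ of $[\kappa(\langle x_j,x_l\rangle)]_{j,l}$ in operator norm.
\item[(ii)] For all $j$ and all $W,W'$ within Euclidean distance $R$ of $W_0$,
\[
|F(x_j;W')-F(x_j;W)-\langle\nabla_WF(x_j;W),W'-W\rangle|\le\zeta.
\]
\end{itemize}
\end{fact}

Part (i) is \cite[Theorem 3.1]{arora19} with a union bound. Part (ii) is \cite[Lemma 4.1]{cao19}. The hidden weights there are ours times $\sqrt{2/m}$, and the output weights are ours times $1/\sqrt m$. That lemma thus applies with radius $R\sqrt{2/m}$ and gives an error $O(R^{4/3}D^3m^{-1/6}\sqrt{\log m})$.

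\textbf{3) Fourier Expansion over Joint Actions:}
Let $1,\chi_1,\dots,\chi_{q-1}$ be an orthonormal basis for the uniform measure on $[q]$. Let $S$ range over subsets of $[N]\times[q-1]$ in which no agent appears twice. The functions $\chi_S(a)=\prod_{(i,c)\in S}\chi_c(a^i)$ form an orthonormal basis on $\cA$. We write $g=\sum_S\hat g(S)\chi_S$ and call $|S|$ the degree of a term. Since $\sum_c\chi_c(b)\chi_c(b')=q\I\{b=b'\}-1$, for every $a$ we have
\begin{equation}\label{eq:count}
\sum_{|S|=j}\chi_S(a)^2=n_j:=\binom Nj(q-1)^j,\qquad \sum_{j\le k}n_j\le(qN)^k.
\end{equation}

\section{The Deep Neural Actor-Critic Method}\label{sec:alg}

\textbf{1) Algorithm Overview:}
Algorithm~\ref{alg:ac} is the outer loop and Algorithm~\ref{alg:critic} is the critic. The agents follow a base policy, but with probability $\tau$ they all explore at once. They train a critic on the resulting data, extrapolate it to all joint actions, and compute a nearly greedy product policy. They move toward that policy only at states where the predicted gain is large.

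All random choices except the reward bits use the shared seed, and ties are broken by a fixed rule. Policies are stored through the list of past critics and are evaluated at a state only when needed.

\begin{algorithm}[t]
\caption{Decentralized actor-critic, run by every agent}\label{alg:ac}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tolerance $\tau$, degree $K$, step size $\alpha$, iterations $T$, batch size $M$. Set $\bar\pi_0=\pe$.
\FOR{$t=0,\dots,T-1$}
\STATE Run Algorithm~\ref{alg:critic} with $\pi_t=(1-\tau)\bar\pi_t+\tau\pe$ to obtain $\hat Q_t$.
\STATE Let $\tilde Q_t$ be the extrapolated critic and $\mu_t(\cdot|s)=\textsc{Greedy}(\tilde Q_t(s,\cdot))$.
\STATE Let $\cU_t=\{s:\tilde Q_t(s,\mu_t)-\tilde Q_t(s,\bar\pi_t)\ge5\tau\}$.
\STATE Set $\bar\pi_{t+1}(\cdot|s)=\bar\pi_t(\cdot|s)+\alpha\I\{s\in\cU_t\}\big(\mu_t(\cdot|s)-\bar\pi_t(\cdot|s)\big)$.
\ENDFOR
\STATE \textbf{Output:} $\hat\mu=\mu_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
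\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Decentralized neural TD(0) for a policy $\pi$}\label{alg:critic}
\begin{algorithmic}[1]
\STATE Draw a fresh initialization $W_0$. Set $\beta=1/\sqrt M$.
\FOR{$j=0,\dots,M-1$}
\STATE Follow $\pi$ until a restart ends an episode with at least two state-action pairs. Let $x_j,x_j'$ be its last two pairs, in order.
\STATE Agent $i$ draws a private bit with mean $r^i(x_j)$. Gossip these bits for $t_{\rm gossip}$ rounds and round to the nearest multiple of $1/N$. Call the result $\hat r_j$.
\STATE Set $\delta_j=\bar F(x_j;W_j)-(1-\gamma)\hat r_j-\gamma\bar F(x_j';W_j)$.
\STATE Set $W_{j+1}=W_j-\beta\delta_j\nabla_WF(x_j;W_j)$.
\ENDFOR
\STATE \textbf{Output:} $\hat Q=\bar F(\cdot;W_j)$ for a uniformly random $j\in\{0,\dots,M-1\}$.
\end{algorithmic}
\end{algorithm}

\textbf{2) The Critic Component:}
Take $t_{\rm gossip}=\lceil\log(3N^{3/2})/(1-\rho)\rceil$. After this many multiplications by $A$, every agent is within $\rho^{t_{\rm gossip}}\sqrt N<1/(2N)$ of the average bit. Rounding therefore recovers that average exactly. All agents obtain the same unbiased estimate $\hat r_j$ of $\bar r(x_j)$. By induction they hold identical critics and policies, and each can reconstruct the joint action from the seed. No weights are exchanged, and there is no consensus bias.

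\textbf{3) The Actor Component:}
The critic is accurate only on average over sampled actions. The next lemma converts this into accuracy at every joint action. Put
\[
\sigma_k=\sqrt{6D}\,k^{-1/4}.
\]

\begin{lemma}[Extrapolation]\label{lem:extra}
There are a policy $\pe$ and linear maps $\Pi_{s,k}$ on $\mathbb R^{\cA}$, determined by $\xi$ and $D$, such that for all $s\in\cS$, $k\ge1$, $g\in\mathbb R^\cA$ and $f\in\cH$,
\[
\|\Pi_{s,k}g\|_\infty\le n^k\,\E_{a\sim\pe(\cdot|s)}|g(a)|,\qquad
\|f(s,\cdot)-\Pi_{s,k}f(s,\cdot)\|_\infty\le\sigma_k\|f\|_\cH.
\]
For a one-hot encoding, $\pe$ is uniform and $\Pi_{s,k}$ keeps the Fourier terms of degree at most $k$.
\end{lemma}

For a one-hot encoding, iteration $t$ draws fresh uniform joint actions $b_1,\dots,b_M$ and defines
\begin{equation}\label{eq:tilde}
\tilde Q_t(s,a)=\sum_{|S|\le K}\chi_S(a)\cdot\frac1M\sum_{j=1}^M\chi_S(b_j)\hat Q_t(s,b_j).
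\end{equation}
This uses only network evaluations. For other encodings, set $\tilde Q_t(s,\cdot)=\Pi_{s,K}\hat Q_t(s,\cdot)$.

\begin{lemma}[Joint greedy step]\label{lem:greedy}
For $p:\cA\to\mathbb R$ of degree at most $K$, let
\[
\|p\|_*^2=\sum_S\hat p(S)^2\,\frac{n_1^{|S|}}{|S|!}.
\]
Given the coefficients of $p$, one can find, in $(2K)^{O(K^4)}(qN)^{O(K)}$ operations, a product distribution $\mu$ with
\[
\E_\mu p\ge\max_ap(a)-5\|p\|_*/\sqrt K.
\]
\end{lemma}

We count real arithmetic operations and charge polynomial cost for a singular value decomposition. When the encoding is one-hot and $N\ge K^2$, \textsc{Greedy} is the routine of Lemma~\ref{lem:greedy}. Otherwise it enumerates $\cA$ and returns a point mass at a maximizer. Both lemmas are proved in Appendix~\ref{app:alg}.

\section{Theoretical Convergence Analysis}\label{sec:ana}

We state the assumption and two supporting lemmas, and then the main results.

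\begin{assumption}[Critic realizability]\label{ass:real}
There are $B\ge1$ and $\ec\ge0$ such that, for every deterministic stationary policy $\pi$, some $f^\pi\in\cH$ satisfies $\|f^\pi\|_\cH\le B$ and $\|f^\pi-Q^\pi\|_\infty\le\ec$.
\end{assumption}

This is the infinite-width counterpart of the universal approximation assumption in \cite{source}, which is imposed there on all policies of the actor network. By convexity it extends to all stationary policies (Appendix~\ref{app:convex}).

\begin{lemma}[Critic error]\label{lem:critic}
Let $M\ge16$, and let $m\ge m_0$ as in Fact~\ref{fact:wide} with $R=B+2\sqrt M+1$ and $\zeta=1/\sqrt M$. Under Assumption~\ref{ass:real}, for every stationary $\pi$, Algorithm~\ref{alg:critic} satisfies
\[
\E\,\E_{s\sim\nu^\pi,\,a\sim\pi}\big(\hat Q(s,a)-Q^\pi(s,a)\big)^2\le\frac2{1-\gamma}\Big(\frac{7B^2}{\sqrt M}+\ec\Big).
\]
It takes at most $2M/(1-\gamma)$ environment steps in expectation.
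\end{lemma}

The next lemma is the central step. In \eqref{eq:pdl}, we may discard any set of states that is rare under $\pi$, however often $\mu$ visits it. The price is a reweighting of the other states.

\begin{lemma}[Performance difference without rare states]\label{lem:rare}
Suppose Assumption~\ref{ass:real} holds. Let $\pi,\mu$ be stationary policies with $\pi\ge\tau\pe$ pointwise, where $\tau\in(0,1]$. For every $G\subseteq\cS$ and integer $K\ge1$, there is $w:\cS\to[0,1]$, vanishing on $G$, such that
\begin{align*}
&\Big|(1-\gamma)\big(J(\mu)-J(\pi)\big)-\E_{s\sim\nu^\mu}\big[w(s)\Adv^\pi(s,\mu)\big]\Big|\\
&\hspace{8em}\le n^{2K}\nu^\pi(G)+6B\sigma_K+\frac4{\tau K}+8n^K\ec.
\end{align*}
\end{lemma}

For a target $\epsilon\in(0,1)$, choose
\begin{equation}\label{eq:params}
\tau=\frac{(1-\gamma)\epsilon}{34},\quad K=\Big\lceil\frac{36D^2B^4}{\tau^4}\Big\rceil,\quad Z=n^K,\quad \alpha=Z^{-4},\quad T=Z^8,\quad M=Z^{30},
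\end{equation}
and take the width $m_0$ of Lemma~\ref{lem:critic}. Note that $K=\Theta(\Lambda)$. All constants hidden in exponents below are absolute.

\begin{theorem}[Global optimality]\label{thm:upper}
Suppose Assumption~\ref{ass:real} holds with $\ec\le n^{-14K}$. With the parameters \eqref{eq:params}, Algorithm~\ref{alg:ac} returns a stationary product policy satisfying
\[
\E\big[J^*-J(\hat\mu)\big]\le\epsilon.
\]
It uses $n^{O(\Lambda)}$ environment steps in expectation and $n^{O(\Lambda)}t_{\rm gossip}$ rounds of scalar communication. For a one-hot encoding, each agent performs $q^{\poly(\Lambda)}\poly(d)\,N^{O(\Lambda)}$ operations besides gossiping. The same bound covers evaluating $\hat\mu$ at a state.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$, and for each $D$ a number $\epsilon_0(D)>0$, with the following property. Let $B\ge1$, $q\ge2$, $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0(D)$. Consider any algorithm that returns a stationary policy with expected gap at most $\epsilon$ on every one-hot instance satisfying Assumption~\ref{ass:real}. It may be centralized and may query a simulator at arbitrary state-action pairs.
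\begin{itemize}
\item[(a)] If $\ec=0$ and $N\ge\Lambda^3$, its worst-case expected number of samples is at least $N^{c\Lambda}$.
\item[(b)] If $\ec=N^{-c\Lambda}$, this number grows faster than every polynomial in $N$, with the other parameters fixed.
\end{itemize}
Both statements hold for instances with two states and rewards that depend only on the state.
\end{theorem}

\begin{corollary}[Optimal sample complexity]
For one-hot encodings, $\ec=0$, $\epsilon\le\epsilon_0(D)$ and $N\ge\max\{q,\Lambda^3\}$, the optimal sample complexity is
\[
N^{\Theta\left(D^2B^4(1-\gamma)^{-4}\epsilon^{-4}\right)},
\]
for decentralized and centralized learners alike.
\end{corollary}

The proofs are in Appendices~\ref{app:lemmas}--\ref{app:lower}. We add four remarks.

\begin{remark}[What the assumption covers]\label{rem:examples}
Take a one-hot encoding with orthonormal $z(s)$. Suppose that $\bar r$ and $P$ are averages, over all sets of $k$ agents, of arbitrary rewards and kernels that depend on the state and on those agents' actions. Then every $Q^\pi$ is such an average of $[0,1]$-valued functions.

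Choose $j>k$ for which the Taylor coefficient $c_j$ of $\kappa$ is positive. The indicator of a state and $k$ given actions is $2^{j/2}N^{k/2}$ times a monomial of degree $j$ in $\xi$. Summing squared coefficients gives Assumption~\ref{ass:real} with $\ec=0$ and $B^2=|\cS|2^j(qk)^k/c_j$, independently of $N$. No symmetry among agents is required.

For example, take one state and two actions, and reward the fraction of pairs of agents that agree. At the uniform policy, the gradient over product policies vanishes and the optimality gap is $1/2$. Any gradient domination inequality there has a floor of at least $1/2$. Theorem~\ref{thm:upper} has none.
\end{remark}

\begin{remark}[Why simple exploration suffices]
A Q-function cannot be large at one joint action and extremely small on average, unless it has substantial high-degree terms. The norm bound limits those terms. Applying this observation one time step after another would multiply the losses. The proof of Lemma~\ref{lem:rare} avoids this by switching from $\pi$ to $\mu$ on a randomly chosen level set of the discounted probability of reaching $G$. Each fixed state is usually many levels from the boundary. This yields the sharp power of $1-\gamma$.
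\end{remark}

\begin{remark}[Depth]
The exponent comes from the singularity $1-\kappa(t)\asymp D\sqrt{1-t}$ as $t\uparrow1$. At fixed norm $B$ and small $\epsilon$, it grows as $D^2$. The bound of \cite{source} improves with depth because the critic radius there is chosen proportional to $D^{-6}$.
\end{remark}

\begin{remark}[Scope]
These results classify the complexity of the problem. The constants are too large for practical use, and we report no experiments. The actor is computed from the critics and is not a network trained by policy gradient. Polynomial running time is proved for one-hot encodings only. For those encodings, a fixed $B$ describes teams in which each single agent has a small influence as $N$ grows.
\end{remark}

\section{Conclusion}

In the tangent-kernel regime, a realizable deep critic is enough for decentralized agents to find a globally near-optimal product policy at a cost polynomial in their number. The optimal degree of the sample complexity is of order $D^2B^4/((1-\gamma)\epsilon)^4$. Any guarantee polynomial in both $N$ and $1/\epsilon$ must therefore rely on additional structure.

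\appendix

\section{Comparison of Different Algorithms}\label{app:table}

\begin{center}\small
\begin{tabular}{llll}
\toprule
Work & Setting & Main further requirements & Guarantee\\
\midrule
\cite{source} & Decentralized, deep & Gradient domination & Global, with floors\\
\cite{wang26} & Decentralized, deep & Spatial decay, gradient domination & Localized class, with floors\\
\cite{zhao23} & Sequential agents & Concentrability & Global, with floors\\
\cite{tkachuk23} & Multi-agent planning & Local simulator, greedy oracle & Global\\
\cite{weisz23} & Single agent, linear & Finite dimension, inefficient search & Global\\
\cite{yang20} & Single agent, kernel & Bellman closure, exact maximization & Global\\
This paper & Decentralized, deep & Shared seed, visible restarts & Global, $N^{\Theta(\Lambda)}$ samples\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

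\subsection{The tail of the tangent kernel}

\begin{lemma}\label{lem:tail}
There is a random variable $X$ on $\{0,1,\dots\}$ with $\kappa(t)=\E t^X=\sum_jc_jt^j$ and $c_0,c_1>0$. For all $k\ge1$, we have $\Prob(X>k)\le3D/\sqrt k$. For fixed $D$, we have $\Prob(X>k)\sim D/\sqrt{2\pi^3k}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The function $\kappa_0(t)=1/2+\arcsin(t)/\pi$ is a probability generating function. So is $\kappa_1$, because $\kappa_1'=\kappa_0$, $\kappa_1(0)=1/\pi$ and $\kappa_1(1)=1$. Products, compositions and averages preserve this property. The term $h=D$ of \eqref{eq:ntk} shows that $c_0,c_1>0$.

On $[0,1]$ we have $\kappa_1(t)\ge t$ and $1-\kappa_0(t)\le\sqrt{(1-t)/2}$. The $h$-th term of \eqref{eq:ntk} is thus at least $t-(D-h)(1-\kappa_0(t))$. Averaging gives $1-\kappa(t)\le1.4D\sqrt{1-t}$. At $t=1-1/k$, we also have $1-\kappa(t)\ge(1-1/e)\Prob(X>k)$. This proves the upper bound.

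As $t\uparrow1$, we have $1-\kappa_1^{\circ l}(t)\sim1-t$ and $1-\kappa_0(t)\sim\sqrt{2(1-t)}/\pi$. Hence
\[
\sum_{k\ge0}\Prob(X>k)t^k=\frac{1-\kappa(t)}{1-t}\sim\frac D{\sqrt2\,\pi}(1-t)^{-1/2}.
\]
A nonnegative monotone sequence whose generating function is asymptotic to $C(1-t)^{-1/2}$ is asymptotic to $C/\sqrt{\pi k}$ \cite[Section XIII.5, Theorem 5]{feller}. This proves the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

\textbf{One-hot encodings.}
Make $X$ independent draws. Each is blank with probability $1/2$ and otherwise is a uniformly random agent. Let $I$ be the set of agents drawn. At a fixed state, the kernel equals
\begin{equation}\label{eq:slice}
\kappa\Big(\frac12+\frac1{2N}\sum_i\I\{a^i=b^i\}\Big)=\Prob(a,b\text{ agree on }I)=\sum_S\lambda_{|S|}\chi_S(a)\chi_S(b),
\end{equation}
where $\lambda_{|S|}=\E[q^{-|I|}\I\{\text{all agents of }S\text{ lie in }I\}]$. These numbers are positive because $X$ is unbounded.

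Given $I$, let $Y\sim\mathrm{Bin}(|I|,1-1/q)$. Then $\lambda_jn_j=\Prob(Y=j)$ and $Y\le X$. Restriction to a state does not increase the kernel norm, so $f_s=f(s,\cdot)$ satisfies
\begin{equation}\label{eq:slicenorm}
\sum_S\hat f_s(S)^2/\lambda_{|S|}\le\|f\|_\cH^2.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:count}, the terms of degree above $k$ sum to at most $\|f\|_\cH\sqrt{\Prob(Y>k)}\le\sigma_k\|f\|_\cH$ in absolute value.

Also $\Pi_{s,k}g(a)=\E_b[g(b)\sum_{|S|\le k}\chi_S(a)\chi_S(b)]$ for uniform $b$. The inner sum has absolute value at most $n^k$, again by \eqref{eq:count}.

\textbf{Other encodings.}
Fix $s$ and $k$. Use the features $\phi(a)=\bigoplus_j\sqrt{c_j}\,\xi(s,a)^{\otimes j}$, which span a finite-dimensional space. Put $d_k=(d+1)^k$ and $\lambda=3D/(d_k\sqrt k)$. Choose a distribution $u_k$ on $\cA$ that maximizes $\log\det(\Sigma+\lambda I)$, where $\Sigma=\E_{u_k}\phi\phi^\top$.

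The blocks $j\le k$ have total dimension at most $d_k$. The other blocks of $\phi(a)$ have squared norm $\Prob(X>k)\le\lambda d_k$. Hence the eigenvalues of $\Sigma$ after the largest $d_k$ sum to at most $\lambda d_k$. First-order optimality of $u_k$ gives, for every $a$,
\[
\phi(a)^\top(\Sigma+\lambda I)^{-1}\phi(a)\le\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le2d_k.
\]
Define
\[
\pe(\cdot|s)=\sum_{k\ge1}2^{-k}u_k,\qquad \Pi_{s,k}g(a)=\phi(a)^\top(\Sigma+\lambda I)^{-1}\E_{u_k}[\phi g].
\]
Cauchy--Schwarz gives $|\Pi_{s,k}g|\le2d_k\E_{u_k}|g|\le n^k\E_{\pe}|g|$. Write $f_s=\langle v,\phi\rangle$ with $\|v\|\le\|f\|_\cH$. Then
\[
|f_s-\Pi_{s,k}f_s|=\lambda|\phi^\top(\Sigma+\lambda I)^{-1}v|\le\sqrt{2\lambda d_k}\,\|v\|\le\sigma_k\|f\|_\cH.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:greedy}}

\textbf{Step 1: Reduce the dimension.}
For a product distribution $\mu$, define $y(\mu)\in\mathbb R^{n_1}$ by $y_{(i,c)}=\E_{\mu^i}\chi_c/\sqrt{n_1}$. Then $\|y(\mu)\|\le1$ and $\E_\mu p=\Psi(y(\mu))$, where
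\[
\Psi(y)=\sum_S\hat p(S)n_1^{|S|/2}y^S,\qquad y^S=\prod_{e\in S}y_e.
\]
Define a matrix $\Gamma$ by $\Gamma_{S\setminus\{e\},e}=\hat p(S)\sqrt{n_1^{|S|}/(|S|-1)!}$ for $e\in S$ and $|S|\le K$, with all other entries zero. Then $\|\Gamma\|_F\le K\|p\|_*$ and
\[
\langle\nabla\Psi(y),v\rangle=\sum_{|S|<K}\sqrt{|S|!}\;y^S(\Gamma v)_S.
\]
Since $\sum_{|S|=j}j!\,(y^S)^2\le\|y\|^{2j}$, this is at most $\sqrt K\|\Gamma v\|$ in absolute value on the unit ball.

Let the rows of $U$ be the top $\min\{K^4,n_1\}$ right singular vectors of $\Gamma$. Every remaining singular value is at most $\|\Gamma\|_F/K^2$. So for $y,y'$ in the unit ball,
\begin{equation}\label{eq:lowrank}
|\Psi(y)-\Psi(y')|\le K^{3/2}\|p\|_*\big(\|U(y-y')\|+2K^{-2}\big).
\end{equation}

\textbf{Step 2: Search the reduced space.}
Consider all vectors $v$ of the dimension of $Uy$ with coordinates in $\{-1+2j/K^4:0\le j\le K^4\}$. There are $(2K)^{O(K^4)}$ of them. For each, run $16K^4$ Frank--Wolfe steps on the convex function $(\mu^1,\dots,\mu^N)\mapsto\|Uy(\mu)-v\|^2$. Each linear subproblem separates over agents. The curvature constant is at most $8$, so the error after $t$ steps is at most $16/(t+2)$ \cite[Theorem 1]{jaggi13}. Return the candidate with the largest $\E_\mu p$. The total cost is as claimed.

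Let $y^*$ correspond to a maximizer of $p$. Some $v$ is within $K^{-2}$ of $Uy^*$. Its candidate satisfies $\|Uy-v\|^2\le2K^{-4}$, and so $\|U(y-y^*)\|\le(1+\sqrt2)K^{-2}$. By \eqref{eq:lowrank}, its loss is at most $5\|p\|_*/\sqrt K$.\qed

\section{Proofs of the Lemmas in Section~\ref{sec:ana}}\label{app:lemmas}

\subsection{Randomized policies}\label{app:convex}

Every $Q^\pi$ is a convex combination of Q-functions of deterministic policies \cite{dadashi19}, so Assumption~\ref{ass:real} holds for all stationary $\pi$. We recall the argument.

Fix $s$, and let $\pi_a$ play $a$ at $s$ and follow $\pi$ elsewhere. Consider policies $\pi'$ that agree with $\pi$ off $s$. Decomposing at the next visit to $s$ gives $Q^{\pi'}=u+V^{\pi'}(s)\,u'$, where the functions $u$ and $0\le u'\le\gamma$ do not depend on $\pi'$. Thus $V^\pi(s)=u(s,\pi)/(1-u'(s,\pi))$. This is a weighted mean of the numbers $V^{\pi_a}(s)=u(s,a)/(1-u'(s,a))$. Hence $Q^\pi$ lies in the convex hull of the $Q^{\pi_a}$. Repeat for each state.

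\subsection{Proof of Lemma~\ref{lem:critic}}

\textbf{Step 1: The samples.}
An episode visits $s_0,\dots,s_L$, where $\Prob(L=l)=(1-\gamma)\gamma^l$ independently of the dynamics. Given $L\ge1$, the variable $L-1$ has the same geometric law. So the pairs $(x_j,x_j')$ are i.i.d., $x_j$ has law $\nu^\pi(s)\pi(a|s)$, and $x_j'$ is its successor under $P$ and $\pi$. Each pair costs $1/(\gamma(1-\gamma))\le2/(1-\gamma)$ steps in expectation. The flow equation for $\nu^\pi$ gives $\gamma\,\mathrm{law}(x_j')\le\mathrm{law}(x_j)$.

Let $e_j=\bar F(\cdot;W_j)-Q^\pi$, and let $\|\cdot\|_\pi$ be the $L^2$ norm under the law of $x_j$. The Bellman equation and Cauchy--Schwarz give
\begin{equation}\label{eq:mono}
\E[\delta_je_j(x_j)]=\E\big[e_j(x_j)^2-\gamma e_j(x_j)e_j(x_j')\big]\ge(1-\sqrt\gamma)\,\E\|e_j\|_\pi^2.
\end{equation}
The TD target lies in $[0,1]$, so $|\delta_j|\le1$. Moreover $\delta_j\ge0$ if $F(x_j;W_j)>1$, and $\delta_j\le0$ if $F(x_j;W_j)<0$. Therefore
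\begin{equation}\label{eq:clip}
\delta_je_j(x_j)\le\delta_j\big(F(x_j;W_j)-Q^\pi(x_j)\big).
\end{equation}

\textbf{Step 2: A comparator.}
The inputs are independent of $W_0$, so the event of Fact~\ref{fact:wide} has probability at least $1-\zeta$. Work on this event. If $\|W-W_0\|\le R-1$ and $\|v\|=1$, three uses of (ii), followed by (i), give
\[
\langle\nabla F(x_j;W),v\rangle\le\langle\nabla F(x_j;W_0),v\rangle+3\zeta\le\sqrt{1+\zeta^2}+3\zeta\le2.
\]
By induction, $\|W_j-W_0\|\le2\beta j\le2\sqrt M$, and all gradients used have norm at most $2$.

Let $\Phi$ have rows $\nabla F(x_j;W_0)$ and let $\mathbf f=(f^\pi(x_j))_j$. The norm bound on $f^\pi$ and (i) give $\mathbf f\mathbf f^\top\preceq B^2(\Phi\Phi^\top+\zeta^2I)$. Hence $\mathbf f=\Phi v+\zeta v'$ for some $v,v'$ with $\|v\|^2+\|v'\|^2\le B^2$. Put $W^*=W_0+v$. Two uses of (ii) show that
\begin{equation}\label{eq:comp}
\big|F(x_j;W_j)-Q^\pi(x_j)-\langle\nabla F(x_j;W_j),W_j-W^*\rangle\big|\le(B+2)\zeta+\ec.
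\end{equation}

\textbf{Step 3: Telescope.}
Expanding $\|W_{j+1}-W^*\|^2$ and summing gives
\[
\sum_j\delta_j\langle\nabla F(x_j;W_j),W_j-W^*\rangle\le\frac{B^2}{2\beta}+2\beta M.
\]
This holds for each realization, so $W^*$ may depend on the samples. Combine it with \eqref{eq:clip} and \eqref{eq:comp}. Off the event of Fact~\ref{fact:wide}, use $|\delta_je_j(x_j)|\le1$. We obtain
\[
\frac1M\sum_j\E[\delta_je_j(x_j)]\le\frac{B^2/2+B+5}{\sqrt M}+\ec\le\frac{7B^2}{\sqrt M}+\ec.
\]
Now apply \eqref{eq:mono} and $1-\sqrt\gamma\ge(1-\gamma)/2$.\qed

\subsection{Proof of Lemma~\ref{lem:rare}}

\textbf{Step 1: Hybrid policies.}
Let $t_G\ge0$ be the first time in $G$ under $P$ and $\pi$. Put $h(s)=\E_\pi[\gamma^{t_G}\mid\text{start at }s]$, with $\gamma^\infty=0$. Then $h=1$ on $G$, and
\begin{equation}\label{eq:h}
(1-\gamma)h(s_0)\le\nu^\pi(G),\qquad h(s)=\gamma\,\E_{a\sim\pi(\cdot|s)}\E_{s'\sim P(\cdot|s,a)}h(s')\quad(s\notin G).
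\end{equation}
For integers $\ell\ge1$, let $G_\ell=\{s:h(s)\ge n^{-2\ell}\}$. These sets increase with $\ell$ and contain $G$. Let $\pi^\ell$ follow $\mu$ on $G_\ell$ and $\pi$ elsewhere.

The policies $\pi^\ell$ and $\pi$ agree until time $t_{G_\ell}$, and values lie in $[0,1]$. Since $t_{G_\ell}\le t_G$, the strong Markov property gives $h(s)\ge n^{-2\ell}\E_\pi[\gamma^{t_{G_\ell}}\mid s]$. Consequently
\begin{equation}\label{eq:hybrid}
|V^{\pi^\ell}(s)-V^\pi(s)|\le\E_\pi[\gamma^{t_{G_\ell}}\mid s]\le n^{2\ell}h(s).
\end{equation}
In particular,
\begin{equation}\label{eq:start}
(1-\gamma)|J(\pi^\ell)-J(\pi)|\le n^{2K}\nu^\pi(G)\qquad(\ell\le K).
\end{equation}

\textbf{Step 2: Far from $G_\ell$, the two Q-functions are close at every action.}
Let $\Delta_\ell=Q^{\pi^\ell}-Q^\pi$. For $s\notin G$, the bound $\pi\ge\tau\pe$, together with \eqref{eq:hybrid} and \eqref{eq:h}, gives
\[
\E_{a\sim\pe}|\Delta_\ell(s,a)|\le\frac1\tau\E_{a\sim\pi}|\Delta_\ell(s,a)|\le\frac{n^{2\ell}h(s)}\tau.
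\]
The function $\Delta_\ell$ is uniformly within $2\ec$ of a function of $\cH$-norm at most $2B$. Lemma~\ref{lem:extra} therefore implies, for every $k\ge1$,
\[
\|\Delta_\ell(s,\cdot)\|_\infty\le2B\sigma_k+\frac{n^{k+2\ell}h(s)}\tau+2(1+n^k)\ec.
\]
If $1\le k\le K$ and $s\notin G_{\ell+k}$, then $h(s)<n^{-2\ell-2k}$, and so
\begin{equation}\label{eq:bk}
\|\Delta_\ell(s,\cdot)\|_\infty\le b_k:=2B\sigma_k+\frac{n^{-k}}\tau+4n^K\ec.
\end{equation}

\textbf{Step 3: Average over the threshold.}
We claim that for every $s$,
\begin{equation}\label{eq:avg}
\frac1K\sum_{\ell=1}^K\I\{s\notin G_\ell\}\|\Delta_\ell(s,\cdot)\|_\infty\le\frac1K\Big(1+\sum_{k=1}^Kb_k\Big)\le\frac83B\sigma_K+\frac2{\tau K}+4n^K\ec.
\end{equation}
If $s\in G_1$, the left side is zero. Otherwise let $\ell_s=\sup\{\ell:s\notin G_\ell\}$, which may be infinite. Only terms with $\ell\le\ell_s$ contribute. The term $\ell=\ell_s$, if present, is at most $1$. For $\ell<\ell_s$, use \eqref{eq:bk} with $k=\min\{K,\ell_s-\ell\}$. Each value $k<K$ occurs at most once, there are at most $K$ terms, and $b_K$ is the smallest of $b_1,\dots,b_K$. This proves the first inequality. The second uses $\sum_{k\le K}k^{-1/4}\le\frac43K^{3/4}$ and $\sum_{k\ge1}n^{-k}\le1$.

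\textbf{Step 4: Conclude.}
Apply \eqref{eq:pdl} to $\mu$ and $\pi^\ell$. They agree on $G_\ell$, so
\[
(1-\gamma)\big(J(\mu)-J(\pi^\ell)\big)=\E_{s\sim\nu^\mu}\Big[\I\{s\notin G_\ell\}\big(\Adv^\pi(s,\mu)+\Delta_\ell(s,\mu)-\Delta_\ell(s,\pi)\big)\Big].
\]
Average over $\ell=1,\dots,K$ and set $w(s)=\frac1K\sum_{\ell=1}^K\I\{s\notin G_\ell\}$. This weight vanishes on $G$. The terms involving $\Delta_\ell$ contribute at most twice \eqref{eq:avg} in absolute value. Finally, replace $J(\pi^\ell)$ by $J(\pi)$ using \eqref{eq:start}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $Q_t,f_t,\nu_t$ for $Q^{\pi_t},f^{\pi_t},\nu^{\pi_t}$, and $\Pi$ for $\Pi_{s,K}$. We repeatedly use
\[
B\sigma_K\le\tau\le1-\gamma,\qquad Z\ge K\ge36B^4/\tau^4,\qquad \ec\le Z^{-14}.
\]

\textbf{Step 1: The extrapolated critic is accurate at most visited states.}
Define
\[
e_t(s)=\|\tilde Q_t(s,\cdot)-\Pi f_t(s,\cdot)\|_\infty,\qquad \cE_t=\{s:e_t(s)>1/Z\}.
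\]
In \eqref{eq:tilde} there are at most $Z$ coefficients. Given $\hat Q_t$, each is unbiased and has variance at most $1/M$. By \eqref{eq:count} and Cauchy--Schwarz,
\[
\E\|\tilde Q_t(s,\cdot)-\Pi\hat Q_t(s,\cdot)\|_\infty\le Z/\sqrt M=Z^{-14}.
\]
For other encodings this difference is zero.

Apply Lemma~\ref{lem:critic} conditionally on the earlier iterations. Since $\pi_t\ge\tau\pe$,
\[
\E\,\E_{s\sim\nu_t,\,a\sim\pe}(\hat Q_t-Q_t)^2\le\frac{4Z^{-14}}{\tau(1-\gamma)}\le Z^{-13}.
\]
Lemma~\ref{lem:extra} now gives $\E\,\E_{s\sim\nu_t}e_t(s)\le Z^{-14}+Z(Z^{-13/2}+Z^{-14})\le Z^{-5}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\E\,\nu_t(\cE_t)\le Z^{-4}.
\end{equation}

\textbf{Step 2: Consequences at accurate states.}
Let $s\notin\cE_t$. Then
\begin{equation}\label{eq:acc}
\|\tilde Q_t(s,\cdot)-Q_t(s,\cdot)\|_\infty\le1/Z+B\sigma_K+\ec\le2\tau.
\end{equation}
We also have $\tilde Q_t(s,\mu_t)\ge\max_a\tilde Q_t(s,a)-\tau$. This is immediate if \textsc{Greedy} enumerates. Otherwise $N\ge K^2$, and for $j\le K$,
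\[
n_j=\frac{n_1^j}{j!}\prod_{l<j}\Big(1-\frac lN\Big)\ge\frac{n_1^j}{2\,j!}.
\]
Together with $\lambda_jn_j\le1$ and \eqref{eq:slicenorm}, this gives $\|\Pi f_t(s,\cdot)\|_*\le\sqrt2B$. Parseval's identity gives $\|\tilde Q_t(s,\cdot)-\Pi f_t(s,\cdot)\|_*\le\sqrt Z\,e_t(s)\le1$. So $\|\tilde Q_t(s,\cdot)\|_*\le3B$, and the loss in Lemma~\ref{lem:greedy} is at most $15B/\sqrt K\le\tau$.

Combining this with \eqref{eq:acc} yields three facts for $s\notin\cE_t$.
\begin{itemize}
\item[(a)] We have $Q_t(s,\mu_t)\ge\max_aQ_t(s,a)-5\tau$. Hence $\Adv^{\pi_t}(s,\mu_t)\ge-5\tau$.
\item[(b)] If $s\in\cU_t$, then $Q_t(s,\mu_t)-Q_t(s,\bar\pi_t)\ge\tau$.
\item[(c)] If $s\notin\cU_t$, then $\max_aQ_t(s,a)\le Q_t(s,\bar\pi_t)+10\tau\le V^{\pi_t}(s)+11\tau$.
\end{itemize}

\textbf{Step 3: Updates are rare on average.}
At each state, $\pi_{t+1}$ and $\pi_t$ are within $\alpha$ in total variation. Coupling their trajectories gives $\|\nu_{t+1}-\nu_t\|_1\le2\alpha/(1-\gamma)$. Also
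\[
\Adv^{\pi_t}(s,\pi_{t+1})=\alpha(1-\tau)\I\{s\in\cU_t\}\big(Q_t(s,\mu_t)-Q_t(s,\bar\pi_t)\big),
\]
which is at most $\alpha$ in absolute value. By \eqref{eq:pdl} and (b),
\[
(1-\gamma)\big(J(\pi_{t+1})-J(\pi_t)\big)\ge\alpha(1-\tau)\big(\tau\nu_t(\cU_t)-2\nu_t(\cE_t)\big)-\frac{2\alpha^2}{1-\gamma}.
\]
The left sides sum to at most $1$. Using \eqref{eq:bad} and $1-\tau\ge1/2$,
\[
\frac\tau T\sum_t\E\,\nu_t(\cU_t)\le2Z^{-4}+\frac2{\alpha T}+\frac{4\alpha}{1-\gamma}\le\frac{8Z^{-4}}{1-\gamma}.
\]
It follows that
\begin{equation}\label{eq:rare}
\frac1T\sum_t\E\,\nu_t(\cU_t\cup\cE_t)\le\frac{9Z^{-4}}{\tau(1-\gamma)}\le Z^{-3}.
\end{equation}

\textbf{Step 4: Global optimality.}
Apply Lemma~\ref{lem:rare} with $\pi=\pi_t$ and $G=\cU_t\cup\cE_t$. Its right side is at most $Z^2\nu_t(G)+8\tau$. First take $\mu$ to be an optimal stationary policy and use (c). Then take $\mu=\mu_t$ and use (a). In both cases the weight lies in $[0,1]$ and vanishes on $G$, so
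\begin{align*}
(1-\gamma)\big(J^*-J(\pi_t)\big)&\le19\tau+Z^2\nu_t(G),\\
(1-\gamma)\big(J(\pi_t)-J(\mu_t)\big)&\le13\tau+Z^2\nu_t(G).
\end{align*}
Add these, average over $t$, and use \eqref{eq:rare}:
\[
(1-\gamma)\,\E[J^*-J(\hat\mu)]\le32\tau+2/Z\le34\tau=(1-\gamma)\epsilon.
\]

\textbf{Step 5: Cost.}
The expected number of environment steps is at most $2TM/(1-\gamma)\le Z^{39}$. There are $TM\,t_{\rm gossip}$ communication rounds.

Now let the encoding be one-hot. The width is $\poly(d,Z)$, so evaluating a network, its gradient or the coefficients in \eqref{eq:tilde} costs $\poly(d,Z)$. To act at a state $s$, an agent replays Lines 4--6 of Algorithm~\ref{alg:ac} at $s$ for the earlier iterations. The distribution $\bar\pi_t(\cdot|s)$ is a mixture of at most $t+1$ product distributions, and $\tilde Q_t(s,\cdot)$ has at most $Z$ terms. Hence the expectations in Line 5 are computed exactly in $\poly(Z)$ operations.

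Each call to \textsc{Greedy} costs $(2K)^{O(K^4)}\poly(Z)$ if $N\ge K^2$, and $q^{K^2}\poly(Z)$ otherwise. Since $Z=(qN)^K$ and $K=\Theta(\Lambda)$, the expected total is $q^{\poly(\Lambda)}\poly(d)N^{O(\Lambda)}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k=\lfloor10^{-12}\Lambda\rfloor$ and $c=10^{-13}$. Since $\Lambda\ge\epsilon^{-4}$, a small $\epsilon_0(D)$ makes $k$ larger than any given function of $D$. In particular we may assume $k/4\ge c\Lambda$. In both parts we may take $N\ge\Lambda^3\ge k^3$.

\textbf{Step 1: The kernel has enough mass at degrees near $k$.}
With $Y$ as in Appendix~\ref{app:extra}, put
\[
p_\star=\Prob(k<Y\le4k)=\sum_{k<j\le4k}\lambda_jn_j.
\]
By Lemma~\ref{lem:tail}, $\Prob(6k<X\le7k)\ge0.0035D/\sqrt k$ for large $k$. Condition on any such value of $X$. The probability that some agent is drawn twice is at most $49k^2/N\le49/k$. Outside that event, $Y$ can be coupled to equal a $\mathrm{Bin}(X,(q-1)/(2q))$ variable. This binomial has mean in $[1.5k,3.5k]$ and variance at most $2k$. By Chebyshev's inequality, it lies in $(k,4k]$ with probability at least $1-8/k$. So for large $k$,
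\begin{equation}\label{eq:pstar}
p_\star\ge\frac D{400\sqrt k}.
\end{equation}

\textbf{Step 2: Hidden peaks.}
For $\theta\in\cA$, define
\[
g_\theta(a)=\frac1{p_\star}\sum_{k<|S|\le4k}\lambda_{|S|}\chi_S(\theta)\chi_S(a).
\]
By \eqref{eq:count} and Cauchy--Schwarz, $g_\theta(\theta)=1$ and $|g_\theta|\le1$. For $k<j\le4k$, we have $n_j\ge\binom Nk\ge N^{2k/3}$. So for uniform $\theta$ and every $a$,
\begin{equation}\label{eq:omega}
\E_\theta\,g_\theta(a)^2=\frac1{p_\star^2}\sum_{k<j\le4k}\frac{(\lambda_jn_j)^2}{n_j}\le N^{-2k/3}=:\omega.
\end{equation}

Take $\cS=\{0,1\}$, $s_0=0$ and $z(0)\perp z(1)$. Between different states, the kernel is $\kappa(\frac1{2N}\sum_i\I\{a^i=b^i\})$. It has an expansion like \eqref{eq:slice} with coefficients $\lambda'_j\ge0$, obtained by restricting to the event that no draw is blank.

View $\chi_S$ as a function on $\cS\times\cA$ that ignores the state. Under counting measure on $\cS$ and uniform measure on $\cA$, it is an eigenfunction of the kernel with eigenvalue $\lambda_{|S|}+\lambda'_{|S|}$ and squared $L^2$ norm $2$. These functions are therefore orthogonal in $\cH$, with $\|\chi_S\|_\cH^2\le2/\lambda_{|S|}$. It follows that
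\begin{equation}\label{eq:gnorm}
\|g_\theta\|_\cH^2\le2/p_\star.
\end{equation}

\textbf{Step 3: The instances are realizable.}
Put
\[
r_0=\tfrac12\big(c_0^{-1/2}+\sqrt{2/c_1}\big)^{-1},\qquad \eta=8\epsilon/r_0.
\]
The number $r_0\le1/2$ depends only on $D$, so we may assume $\eta\le1/4$. Every agent receives reward $r_0s$. In instance $\theta$, the next state is $1$ with probability $\frac12+\eta g_\theta(a)$, whatever the current state. In the null instance this probability is $\frac12$.

Fix a stationary $\pi$. Write $g_\theta(\pi_s)=\E_{a\sim\pi(\cdot|s)}g_\theta(a)$ and $v=V^\pi(1)-V^\pi(0)$. The Bellman equation gives
\begin{equation}\label{eq:Qlower}
Q^\pi(s,a)=\gamma\,\frac{V^\pi(0)+V^\pi(1)}2+(1-\gamma)r_0s+\gamma v\eta\,g_\theta(a).
\end{equation}
Thus $v=(1-\gamma)r_0+\gamma v\eta(g_\theta(\pi_1)-g_\theta(\pi_0))$, which implies $0\le v\le2(1-\gamma)r_0$.

The constant function $1$ has norm at most $c_0^{-1/2}$. The function $s$ equals $\langle\xi(s,a),(\sqrt2z(1),0)\rangle$ and has norm at most $\sqrt{2/c_1}$. Since $V^\pi\le r_0$, the first two terms of \eqref{eq:Qlower} have total norm at most $1/2\le B/2$. By \eqref{eq:pstar} and \eqref{eq:gnorm}, the last term has norm at most
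\[
16(1-\gamma)\epsilon\sqrt{800\sqrt k/D}\le16\sqrt{800}\cdot10^{-3}B\le B/2.
\]
So all instances, including the null one, satisfy Assumption~\ref{ass:real} with $\ec=0$.

\textbf{Step 4: Change of measure.}
In instance $\theta$, we have $J(\pi)=r_0\nu^\pi(1)$, and playing $\theta$ at both states is optimal. Hence
\[
J^*-J(\pi)=r_0\gamma\eta\,\E_{s\sim\nu^\pi}[1-g_\theta(\pi_s)],\qquad r_0\gamma\eta\ge4\epsilon.
\]
Let $\cE_\theta$ be the event that the output satisfies $|g_\theta(\pi_0)|+|g_\theta(\pi_1)|\ge1/2$. Off this event, the gap is at least $2\epsilon$. The guarantee of the algorithm therefore forces $\Prob_\theta(\cE_\theta)\ge1/2$.

Under the null law $\Prob_0$, the output does not depend on $\theta$. Markov's inequality and \eqref{eq:omega} give $\E_\theta\Prob_0(\cE_\theta)\le4\sqrt\omega$.

Let $\bar n$ be the expected number of samples under $\Prob_0$, which we may assume finite. A sample with action $a$ contributes at most
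\[
-\tfrac12\log\big(1-4\eta^2g_\theta(a)^2\big)\le g_\theta(a)^2/4
\]
to the relative entropy. The chain rule and \eqref{eq:omega} give $\E_\theta\mathrm{KL}(\Prob_0\|\Prob_\theta)\le\bar n\omega/4$. By the inequalities of Pinsker and Jensen,
\[
\frac12\le4\sqrt\omega+\sqrt{\bar n\omega/8}.
\]
Since $\omega\le1/256$, we conclude that $\bar n\ge1/(2\omega)\ge N^{k/2}\ge N^{c\Lambda}$. This proves (a).

\textbf{Step 5: Approximate realizability.}
Replace $g_\theta$ in the transitions by $g'_\theta=g_\theta\I\{|g_\theta|>N^{-k/4}\}$. Equation \eqref{eq:Qlower} then holds with $g'_\theta$ and the same bound on $v$. So Assumption~\ref{ass:real} holds with error $N^{-k/4}\le N^{-c\Lambda}$. We still have $g'_\theta(\theta)=1$ and $|g'_\theta|\le1$.

For fixed $a$, the function $\theta\mapsto g_\theta(a)$ has degree at most $4k$ and $L^2$ norm at most $N^{-k/3}$. By hypercontractivity, for each $p>2$, functions of this degree on $[q]^N$ satisfy $\|g\|_p\le C\|g\|_2$, where $C$ depends only on $p,k,q$ \cite[Theorem 10.21]{odonnell}. Hence
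\[
\E_\theta\,g'_\theta(a)^2\le\Prob_{\theta\sim\mathrm{unif}}\big(|g_\theta(a)|>N^{-k/4}\big)\le C^pN^{-pk/12}.
\]
For large $N$, Step 4 applies with this bound in place of $\omega$ and gives $\bar n\ge N^{pk/12}/(2C^p)$. Since $p$ is arbitrary, (b) follows.\qed

\end{document}
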